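# Monotonicity and the Turing Jump in Circumscription

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoner who receives new information would like to know that the old conclusions still stand, so that they need not be derived again. We ask whether knowing this can be harder than deriving conclusions. We treat predicate circumscription (one predicate minimized, the others fixed) and domain circumscription, over arbitrary structures for a fixed finite relational language with a symbol of arity at least two. In both logics there is a premise for which the set of formulae that can be added without losing a conclusion lies exactly one Turing jump above entailment. In contrast, deciding whether a conclusion survives every addition is exactly as hard as entailment, already for the empty premise. That problem is equivalent to second-order validity for predicate circumscription, and is $\Pi^1_2$-complete for domain circumscription. These last two lower bounds also hold for the formulae that respect monotonicity, or are conservative, for all premises, so neither class has an effective syntactic characterization. The language must be fixed: for formulae that leave a suitable predicate unused, both problems for a given premise become easier.

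## 1. Introduction

In a nonmonotonic logic, each piece of new information puts all earlier conclusions at risk. Engelfriet (1998) singled out two situations in which work can nevertheless be saved: the new formula may be harmless to every conclusion, or a conclusion may be immune to every new formula. He studied both in preferential logics. We begin with the definitions.

**Definition 1 (Preferential entailment)** *Let $\preceq$ be a partial order on the models of a language, with strict part $\prec$. We write $Min(\alpha)$ for the class of models $M$ of $\alpha$ such that no $M'\prec M$ satisfies $\alpha$. A formula $\beta$ is a* conclusion *of $\alpha$, written $\alpha\models_\preceq\beta$, if it holds throughout $Min(\alpha)$. The set of all such pairs $(\alpha,\beta)$ is called $Ent$.*

**Definition 2 (Keeping conclusions)** *For a premise $\alpha$, put*

$$Mon(\alpha)=\{\varphi\mid \forall\beta:\ \alpha\models_\preceq\beta\Rightarrow\alpha\wedge\varphi\models_\preceq\beta\},$$

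$$Con(\alpha)=\{\beta\mid \forall\varphi:\ \alpha\wedge\varphi\models_\preceq\beta\}.$$

*A formula $\varphi$* respects monotonicity *if it is in $Mon(\alpha)$ for every $\alpha$. A formula $\beta$ is* conservative *if it is in $Con(\alpha)$ whenever $\alpha\models_\preceq\beta$.*

Under finiteness and definability assumptions, Engelfriet (1998, Propositions 25 and 36) showed that

$$\varphi\in Mon(\alpha)\Leftrightarrow Min(\alpha\wedge\varphi)\subseteq Min(\alpha),\qquad\quad \beta\in Con(\alpha)\Leftrightarrow\alpha\models\beta. \tag{1}$$

These assumptions fail for circumscription (McCarthy, 1980) over arbitrary structures. He left the search for a better description of $Mon(\alpha)$ to further research, and pointed out that such tests only pay off if they are cheaper than recomputation.

We ask a question in the opposite direction. Suppose that recomputation costs nothing, because we have an oracle for $Ent$. *Can we then tell when it is unnecessary?* The definitions of $Mon$ and $Con$ look alike, since each places one universal quantifier in front of entailment. The answers are different. For $Con$, a single question to the oracle suffices, and the full strength of the oracle is needed (Corollary 17). For $Mon$, no algorithm using the oracle succeeds, even for one fixed premise: the problem has the degree of the halting problem relative to $Ent$ (Theorem 11).

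That entailment itself is highly undecidable is well known. Schlipf (1986, 1987) placed circumscription over countable models at the second level of the analytical hierarchy, and showed that the existence of arbitrary minimal models can depend on the continuum hypothesis. Bonatti, Lutz, and Wolter (2009) reduced monadic second-order logic with a binary relation to circumscribed description logics. These results do not settle either of our problems. For $Mon$ we have to get past the degree of entailment. For $Con$ it is not enough that a formula lacks minimal models: all of its strengthenings must lack them too.

The closest antecedent of our construction for $Con$ is due to Shelah (1976), who encoded second-order conditions in the existence of *rigid* models of a first-order sentence. Paolini and Shelah (2023) prove related hardness results for the absence of proper self-embeddings of a given countable group. We need a symmetry that moves a model strictly down the preference order, and whose absence leaves no preferred model at all.

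Section 2 introduces the two logics and a coding tool. Section 3 treats $Mon$, and Section 4 treats $Con$ together with the two notions that do not mention a premise. Section 5 discusses what the results mean for theorem provers and how they depend on the language. Section 6 concludes.

## 2. Two Preferential Logics

### 2.1 Circumscription

Let $\mathcal L$ be a first-order language with equality, finitely many predicate symbols of positive arity, and no function or constant symbols. Formulae are sentences unless free variables are displayed. Structures are non-empty and may have any cardinality.

**Definition 3 (Circumscription)**

1. *In* predicate circumscription *of $P\in\mathcal L$, we have $M\preceq M'$ if $P^M\subseteq P^{M'}$ and the two structures agree on the domain and on all other symbols.*
2. *In* domain circumscription, *we have $M\preceq M'$ if $M$ is a substructure of $M'$.*

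We speak of the *predicate case* and the *domain case*. A statement that mentions neither is made for both. The quantifiers in Definition 2 range over $\mathcal L$.

**Assumption 1** *The language $\mathcal L$ has a symbol of arity at least two other than equality. In the predicate case this may be $P$ itself.*

### 2.2 Complexity Classes

We identify formulae with their Gödel numbers. Hardness and completeness refer to computable many-one reductions.

In the predicate case, let $\Gamma$ be the class of subsets of $\omega$ definable by a parameter-free $\Pi_2$ formula of set theory. The set of valid second-order sentences is complete for this class (Väänänen, 2001). In the domain case, let $\Gamma$ be the lightface class $\Pi^1_2$. Both $\Gamma$ and its dual co-$\Gamma$ are closed under finite unions and intersections, computable substitutions and number quantifiers.

**Proposition 4** *The relations $\alpha\models_\preceq\beta$, $\ \beta\in Con(\alpha)$ and $Min(\alpha\wedge\varphi)\subseteq Min(\alpha)$ are in $\Gamma$.*

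**Proof:** In the predicate case, minimality is expressed by a second-order sentence, so the first and third relations reduce to second-order validity. In the domain case, minimal models are countable by the Löwenheim-Skolem theorem, and minimality of a countable structure is a $\Pi^1_1$ condition. The first and third relations then say that every countable structure satisfies a Boolean combination of $\Pi^1_1$ conditions, which is $\Pi^1_2$. The second relation arises from the first by a number quantifier. □

### 2.3 Auxiliary Languages

Our constructions are easier to describe with many symbols.

**Definition 5 (Auxiliary language)** *An* auxiliary language *is a finite relational language in which each symbol is declared* fixed *or* minimized. *The* fixed part *of a structure is its reduct to the fixed symbols. We put $B\preceq A$ if each minimized relation of $B$ is included in that of $A$, and the fixed part of $B$ equals (predicate case), or is a substructure of (domain case), the fixed part of $A$.*

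The following variant of the usual coding of structures by graphs (Hodges, 1993, Section 5.5) keeps track of the preference order.

**Proposition 6 (Coding)** *For each auxiliary language $\mathcal K$ there is a map $A\mapsto A^*$ from $\mathcal K$-structures to $\mathcal L$-structures, with $A^*\cong B^*$ if and only if $A\cong B$, that has the following properties. (Isomorphic copies of $A^*$ are called* codes *of $A$.)*

1. *From $\mathcal K$ and a $\mathcal K$-formula $\chi$ one can compute an $\mathcal L$-formula $\chi^*$ whose models are the codes of the models of $\chi$.*
2. *For each $\mathcal L$-formula $\beta$ there is a $\mathcal K$-formula that holds in $A$ if and only if $A^*\models\beta$.*
3. *Up to isomorphism, the codes strictly preferred to $A^*$ are the $B^*$ with $B\prec A$.*

**Proof:** Let $R_1,\dots,R_m$ be the fixed symbols and $Q_1,\dots,Q_r$ the minimized ones. Choose $k\ge\max(2,r)$ bounding their arities, and regard them all as $k$-ary by adding dummy arguments. Put $\ell=k+2^m$. Number the subsets of $\{1,\dots,m\}$ from $1$ to $2^m$, and let $\tau(\bar a)$ be the number of $\{i\mid A\models R_i\bar a\}$.

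The directed graph $G(A)$ has the elements of $A$ as *base vertices*. For each $\bar a\in A^k$ it has a *path*

$$(\bar a,\ell)\to(\bar a,\ell-1)\to\dots\to(\bar a,1),$$

together with the $k+1$ edges $(\bar a,i)\to a_i$ for $i\le k$ and $(\bar a,k+\tau(\bar a))\to a_1$. For $j\le r$, the vertex $(\bar a,j)$ is *marked* if $A\models Q_j\bar a$.

To obtain $A^*$, choose $E\in\mathcal L$ of arity at least two, taking $E=P$ in the predicate case whenever possible. Record an edge $x\to y$ as $E(x,y,\dots,y)$. In the predicate case, record a mark on $x$ as $P(x,\dots,x)$. In the domain case, record it by an extra vertex that has a loop and an edge to $x$. Nothing else holds in $A^*$.

Since $G(A)$ has no loops, the graph and its marks are definable in $A^*$. In $G(A)$, base vertices have out-degree zero and in-degree at least two, while path vertices have out-degree at least one and in-degree at most one. So $A$ is definable in $A^*$. As the paths have a fixed length, the above description of a code, including the irrelevance of dummy arguments, is first-order. This gives item 1. For item 2, replace each quantifier over $A^*$ by finitely many quantifiers over tuples from $A$, one for each kind of vertex.

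For item 3, it is clear that $B\prec A$ implies $B^*\prec A^*$. Conversely, let $M\prec A^*$ be a code. Its graph is a subgraph of $G(A)$, and its marks are marks of $A^*$. By the degree conditions, its base vertices are base vertices of $G(A)$, and its path vertices are path vertices of $G(A)$. Each of its paths has $\ell$ vertices, and is therefore a whole path of $G(A)$. It has $k+1$ edges to the base, so it retains all of them, and represents the same tuple with the same value of $\tau$. Hence $M=B^*$, where the fixed part of $B$ is a substructure of that of $A$ and the minimized relations of $B$ are included in those of $A$. In the predicate case no vertex is lost, so the fixed parts are equal. In both cases $B\prec A$. □

In particular, $Min(\chi^*)$ consists of the codes of the members of $Min(\chi)$. Also, $\chi^*\wedge\psi^*$ is equivalent to $(\chi\wedge\psi)^*$. With items 1 and 2 it follows that

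$$\psi\in Mon(\chi)\Leftrightarrow\psi^*\in Mon(\chi^*). \tag{2}$$

## 3. Respecting Monotonicity

Negating $\beta$ in Definition 2 gives the following criterion.

**Proposition 7** *We have $\varphi\in Mon(\alpha)$ if and only if every formula that is true in some member of $Min(\alpha\wedge\varphi)$ is true in some member of $Min(\alpha)$.*

So an addition may create new minimal models without doing harm, as long as no formula separates one of them from all the old ones. We will build a premise whose minimal models have to pass two tests, and additions that switch off the second test. The information examined by that test will be hidden from first-order formulae.

Call a linear order a *ray* if it has a first element, every element has an immediate successor, and every element but the first has an immediate predecessor. Every ray begins with a copy of $\omega$. We use three standard facts (Rosenstein, 1982), where $q$-equivalence means agreement on formulae of quantifier rank at most $q$:

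- All rays are elementarily equivalent.
- Finite linear orders with at least $2^q$ elements are $q$-equivalent.
- Ordered sums of linear orders with unary predicates preserve $q$-equivalence.

**Definition 8 (Tests)** *Consider a finite relational language that includes unary symbols $N$, $Zero$, $Lab_1$, $Lab_2$ and binary symbols $<$, $Succ$. Let $\nu$ say that $(N,<)$ is a ray with successor relation $Succ$, that $Zero$ holds just of its first element, and that $Lab_1$ and $Lab_2$ each hold of exactly one element, which lies in $N$. In the domain case, $\nu$ also says that $N$ is the whole domain.*

*A model of $\nu$ is* standard *if $(N,<)\cong\omega$. Its* label *is then the pair $(e,n)$ of the positions of $Lab_1$ and $Lab_2$. A* test *is a class of models of $\nu$ defined by a universal second-order sentence.*

We regard all these symbols as fixed. When minimized symbols are added, $A^+$ denotes the expansion of $A$ in which they hold of all tuples.

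**Proposition 9 (Switching off a test)** *Let $\mathcal C_1,\mathcal C_2$ be tests, and suppose that all members of $\mathcal C_1$ are standard. After adding minimized symbols, there are a formula $\alpha$ and a computable sequence of formulae $\varphi_e$ such that*

$$Min(\alpha)=\{A^+\mid A\in\mathcal C_1\cap\mathcal C_2\},$$

$$Min(\alpha\wedge\varphi_e)=Min(\alpha)\cup\{A^+\mid A\in\mathcal C_1\text{ has label }(e,n)\text{ for some }n\}.$$

**Proof:** Among the models of $\nu$, let $\exists\bar W\delta_i$ define the complement of $\mathcal C_i$, with $\delta_i$ first-order. The minimized symbols are $\bar W$ and two unary symbols $Q_1,Q_2$. Let $\varepsilon_0$ say that all of them hold of all tuples. For $i=1,2$, let $\varepsilon_i$ say that $\delta_i$ holds, that $Q_{3-i}$ is empty, and that $Q_i=\{x\in N\mid x\ge a\}$ for some $a\in N$. Define

$$\alpha=\nu\wedge(\varepsilon_0\vee\varepsilon_1\vee\varepsilon_2),\qquad \varphi_e=\neg(\varepsilon_2\wedge\text{“}Lab_1\text{ is at position }e\text{”}).$$

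The three disjuncts exclude each other. A model of $\varepsilon_1$ or $\varepsilon_2$ is minimal for neither $\alpha$ nor $\alpha\wedge\varphi_e$, because $a$ can be increased. So only the structures $A^+$ with $A\models\nu$ need be considered, and these all satisfy $\alpha\wedge\varphi_e$.

If $A\notin\mathcal C_1$, some expansion of $A$ satisfies $\varepsilon_1$. It is a model of $\alpha\wedge\varphi_e$ strictly below $A^+$, so $A^+$ is minimal for neither formula.

If $A\in\mathcal C_1$, every model of $\nu$ below $A^+$ is an expansion of $A$ itself. In the predicate case this holds by definition. In the domain case it holds because such a model contains the first element and is closed under $Succ$. Therefore the models of $\alpha$ strictly below $A^+$ are the expansions of $A$ that satisfy $\varepsilon_2$. These exist if and only if $A\notin\mathcal C_2$, and they satisfy $\varphi_e$ if and only if the label of $A$ does not begin with $e$. □

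**Proposition 10 (Hiding the second test)** *For any relations $H_1,H_2\subseteq\omega^2$ in co-$\Gamma$ there are tests $\mathcal C_1,\mathcal C_2$, with all members of $\mathcal C_1$ standard, such that for all $e$ and $n$:*

1. *$\mathcal C_1$ has a member with label $(e,n)$ if and only if $H_1(e,n)$.*
2. *If $\mathcal C_1\cap\mathcal C_2$ has a member with label $(e,n)$, then $H_2(e,n)$.*
3. *If $H_2(e,n)$, then every formula true in a member of $\mathcal C_1$ with label $(e,n)$ is true in a member of $\mathcal C_1\cap\mathcal C_2$.*

**Proof:** *The predicate case.* From $i,e,n$ we can compute a second-order sentence $\theta_i(e,n)$ that is satisfiable if and only if $H_i(e,n)$. Say that a set with a binary relation *confirms* $H_i(e,n)$ if it is isomorphic to a level $(V_\lambda,\in)$ of the cumulative hierarchy, with $\lambda>\omega$ a limit ordinal, that satisfies "$\theta_i(e,n)$ has a model". Such a level contains all relations on each of its members, so it evaluates second-order sentences correctly. Thus $H_i(e,n)$ holds if and only if some structure confirms it.

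Being isomorphic to such a level is a universal second-order property. One requires well-foundedness, that every set of members of an element is the set of members of some element, and finitely many first-order axioms: extensionality, pairing, union, power set, infinity, and that every set belongs to a level. Within a standard structure, the label can be passed to the level by quantifying universally over the isomorphisms from $(N,<)$ onto its finite ordinals. So confirming $H_i$ at the label is universal second-order as well.

Let $\mathcal C_1$ consist of the standard structures that are disjoint unions of three parts, each named by a unary predicate:

- the ray $N$, with its label $(e,n)$;
- a set with a binary relation that confirms $H_1(e,n)$;
- a *hidden part*, made up of a dense linear order $D$ without endpoints and pairwise disjoint rays $F_{xy}$ outside $D$, one for each $(x,y)\in D^2$.

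The hidden part is given by the orders and by the ternary relation $z\in F_{xy}$, and its description is first-order. Standardness amounts to well-foundedness of $N$. So $\mathcal C_1$ is a test, and item 1 holds.

The hidden part of $A$ determines the relation $R_A=\{(x,y)\in D^2\mid F_{xy}\cong\omega\}$. Let $\mathcal C_2$ be defined by the following universal second-order condition:

> For every $R\subseteq D^2$ and every family of order embeddings $g_{xy}:N\to F_{xy}$, if $g_{xy}$ is onto for $(x,y)\in R$ and has bounded range for $(x,y)\notin R$, then $(D,R)$ confirms $H_2$ at the label.

For $A\in\mathcal C_1$, such a family exists for $R=R_A$ and for no other $R$. So $A\in\mathcal C_2$ if and only if $(D,R_A)$ confirms $H_2(e,n)$. This gives item 2.

For item 3, let $A\in\mathcal C_1$ have label $(e,n)$, and let $V_\lambda$ confirm $H_2(e,n)$. Replace the hidden part of $A$ by the following one. Take $D=V_\lambda$ with any dense order without endpoints, and let $F_{xy}$ have order type $\omega$ if $x\in y$, and $\omega+\mathbb Z$ otherwise. The resulting structure $A'$ is in $\mathcal C_1\cap\mathcal C_2$.

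Any two hidden parts are elementarily equivalent. In the Ehrenfeucht-Fraïssé game with $q$ rounds, the second player maintains a finite order isomorphism between the dense orders, adding $x$ and $y$ to it whenever a move is made in $F_{xy}$. On each pair of corresponding rays she follows a winning strategy for $q$ rounds. Disjoint unions preserve elementary equivalence, so $A'\equiv A$.

*The domain case.* Write $H_i(e,n)\Leftrightarrow\exists X\subseteq\omega\ \rho_i(e,n,X)$, with $\rho_i$ a $\Pi^1_1$ relation. We may assume that $\rho_i$ is invariant under finite changes of $X$, since "some finite variant of $X$ satisfies $\rho_i$" is again $\Pi^1_1$.

For $X\subseteq\omega$, put $X_1=\{j\mid 2j\in X\}$ and $X_2=\{j\mid 2j+1\in X\}$. Let $w_X$ be the infinite word $b_0b_1b_2\cdots$, where the block $b_j$ is $10^{2j+1}$ if $j\in X$, and $10^{2j}$ otherwise. Add one unary symbol to those of Definition 8, so that a standard structure is a labelled infinite word.

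Let $\mathcal C_i$ consist of the standard structures whose word is some $w_X$ with $\rho_i(e,n,X_i)$, where $(e,n)$ is the label. Having the form $w_X$ is an arithmetical property of a word, and $X$ can be computed from $w_X$, so this is a $\Pi^1_1$ condition on the word and the label. To express it, say that $<$ is well-founded and quantify universally over relations that satisfy the recursion equations of addition and multiplication. Thus each $\mathcal C_i$ is a test, and items 1 and 2 hold.

For item 3, let $\gamma$ be true in a member of $\mathcal C_1$ with word $w_X$ and label $(e,n)$. Eliminate $Zero$ and $Succ$ from $\gamma$ in favour of $<$, and let $q$ be the resulting quantifier rank. Take $j_0>\max(e,n,2^q)$. By $H_2(e,n)$ and the invariance of $\rho_2$, there is a set $X'$ that agrees with $X$ below $j_0$ and satisfies $X'_1=X_1$ and $\rho_2(e,n,X'_2)$. The word $w_{X'}$ with label $(e,n)$ is in $\mathcal C_1\cap\mathcal C_2$. The first $j_0$ blocks of the two words are identical and contain the labelled positions. Corresponding later blocks are $q$-equivalent. So the new structure satisfies $\gamma$. □

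We can now determine the degree of the problem. A set is *co-r.e. in $Ent$* if its complement is recursively enumerable with oracle $Ent$. The complement of the Turing jump of $Ent$ is complete for this class.

**Theorem 11 (One jump above entailment)** *Under Assumption 1, in both predicate and domain circumscription, the relation $\varphi\in Mon(\alpha)$ is co-r.e. in $Ent$, and there is a premise $\alpha$ for which $Mon(\alpha)$ is complete for the sets co-r.e. in $Ent$. The reduction uses only formulae $\varphi$ that are themselves conclusions of $\alpha$.*

**Proof:** With oracle $Ent$ we can search for a conclusion of $\alpha$ that is not a conclusion of $\alpha\wedge\varphi$. This gives the upper bound.

Let $I$ be complete for the sets co-r.e. in $Ent$. Take an oracle machine that, with oracle $Ent$, halts on $e$ if and only if $e\notin I$. A *run* is a finite halting computation together with a list of yes and no answers to its queries, which need not be correct. Define:

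- $H_1(e,n)$: $n$ codes a run on $e$, and every query answered no is outside $Ent$;
- $H_2(e,n)$: $n$ codes a run on $e$, and some query answered yes is outside $Ent$.

Both relations are in co-$\Gamma$ by Proposition 4. We have $e\in I$ exactly when every run on $e$ contains a wrong answer, that is,

$$e\in I\Leftrightarrow\forall n\,(H_1(e,n)\Rightarrow H_2(e,n)).$$

Take the tests of Proposition 10, and then $\alpha$ and $\varphi_e$ from Proposition 9. Since $Min(\alpha)\subseteq Min(\alpha\wedge\varphi_e)$, each $\varphi_e$ is a conclusion of $\alpha$.

Suppose $e\notin I$, and choose $n$ such that $H_1(e,n)$ holds and $H_2(e,n)$ fails. By items 1 and 2 of Proposition 10, the formula "the label is $(e,n)$" holds in a minimal model of $\alpha\wedge\varphi_e$, but in no minimal model of $\alpha$. So $\varphi_e\notin Mon(\alpha)$.

Suppose $e\in I$, and let $\gamma$ hold in a member of $Min(\alpha\wedge\varphi_e)\setminus Min(\alpha)$. This member is $A^+$ for some $A\in\mathcal C_1$ with a label $(e,n)$. Then $H_1(e,n)$ holds, and hence so does $H_2(e,n)$. Replace each atom of $\gamma$ that has a minimized symbol by $\top$. The result is true in $A$, so by item 3 it is true in some $A'\in\mathcal C_1\cap\mathcal C_2$. Thus $\gamma$ holds in $(A')^+\in Min(\alpha)$. By Proposition 7, $\varphi_e\in Mon(\alpha)$.

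By (2), the $\mathcal L$-formulae $\alpha^*$ and $\varphi_e^*$ are as required. □

The last sentence of the theorem concerns Cautious Monotonicity (Kraus, Lehmann, & Magidor, 1990), the rule that allows a conclusion to be stored as an extra premise. Recognizing the conclusions that may safely be stored is strictly harder than deriving them.

**Corollary 12** *The problem whether two premises have the same conclusions is complete for the sets co-r.e. in $Ent$. Moreover, the first equivalence in (1) fails, and no condition in $\Gamma$ can replace its right-hand side.*

**Proof:** The upper bound is again a search. Every conclusion of $\alpha^*\wedge\varphi_e^*$ is a conclusion of $\alpha^*$, so these two premises have the same conclusions if and only if $e\in I$.

For the second claim, apply the construction with $H_1$ always true and $H_2(e,n)\Leftrightarrow e\notin I_0$, where $I_0$ is $\Gamma$-complete. This shows that the relation $\varphi\in Mon(\alpha)$ is hard for co-$\Gamma$, so it is not in $\Gamma$. The right-hand side of the first equivalence in (1) is in $\Gamma$ by Proposition 4. □

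## 4. Conservativity

Call a model *attainable* if it is a minimal model of some formula.

**Proposition 13** *We have $\beta\in Con(\alpha)$ if and only if $\alpha\to\beta$ holds in all attainable models. A model that is isomorphic to a strictly preferred model is not attainable.*

**Proof:** Minimal models of $\alpha\wedge\varphi$ are attainable, which gives one direction. If $M\in Min(\varphi)$ satisfies $\alpha\wedge\neg\beta$, then $M\in Min(\alpha\wedge\varphi)$, so $\beta\notin Con(\alpha)$. The last claim holds because isomorphic models satisfy the same formulae. □

Thus $Con$ is the consequence operation of a monotonic logic, namely first-order logic restricted to attainable models. The dense orders in Proposition 24 of Engelfriet (1998) show that, in the domain case, this restriction changes the logic. To see how much it changes, we construct formulae that either have a minimal model or have no attainable model at all, and for which it is $\Gamma$-hard to tell which.

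The first step reduces $\Gamma$ to a question about linear orders. In the predicate case it is a form of the reduction of second-order logic to the power set operation (Hintikka, 1955). A linear order is *complete* if every subset, including the empty one, has a supremum.

**Proposition 14** *Let $I\in\Gamma$. From $e$ one can compute an auxiliary language without minimized symbols, and a formula $\sigma_e$ implying that $<$ linearly orders a non-empty set $O$, such that:*

1. *If $e\in I$, then $O$ is complete in no model of $\sigma_e$.*
2. *If $e\notin I$, then $O$ is complete in some minimal model of $\sigma_e$.*

**Proof:** We will use that a complete order is a well-order if every element but the last has an immediate successor. Indeed, if a non-empty set had no least element, the successor of its infimum would be a greater lower bound.

*The predicate case.* Here all models are minimal. Compute a second-order sentence $\theta$ that is satisfiable if and only if $e\notin I$. We may assume that it has no non-logical symbols and that all its second-order variables are relation variables of one arity $k$. The formula $\sigma_e$ describes disjoint non-empty sets $D,U,\mathcal V$, a bijection from $D^k$ onto $U$, and an extensional membership relation by which we regard $\mathcal V$ as a family of subsets of $U$. It states:

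- $\theta$ holds in $D$ when its relation variables range over $\mathcal V$.
- $U$ is linearly ordered with a last element, and all other elements have immediate successors.
- $\mathcal V$ contains $\emptyset$. For $x\in\mathcal V$ and $u\in U$ it also contains $x\cup\{u\}$, $x\cap U_{<u}$ and $x\cup U_{\ge u}$.
- Distinct $x,y\in\mathcal V$ differ at a least $u$, and $x<y$ if and only if $u\in y$.
- $O$ is the ordered sum $U+\mathcal V$.

If $\theta$ holds in $D$, well-order a copy $U$ of $D^k$ with a last element, and let $\mathcal V$ be its power set. Suprema in $\mathcal V$ can be built by recursion along $U$, so $O$ is complete.

Conversely, let $O$ be complete in a model of $\sigma_e$. Then $U$ is complete, and hence well-ordered. Given $X\subseteq U$, we show by induction on $u$ that $X\cap U_{<u}\in\mathcal V$. The initial and successor steps follow from the closure conditions. For a limit $u$, let $x\in\mathcal V$ be the supremum of the sets $X\cap U_{<t}$ with $t<u$. The order on $\mathcal V$ extends inclusion, so for each $t<u$ we have

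$$X\cap U_{<t}\ \le\ x\ \le\ (X\cap U_{<t})\cup U_{\ge t}.$$

Therefore $x$ agrees with $X$ below every such $t$, and $X\cap U_{<u}=x\cap U_{<u}\in\mathcal V$. Adding the last element of $U$ if necessary, we get $X\in\mathcal V$. So $\mathcal V$ is the full power set, and $\theta$ is satisfiable.

*The domain case.* By the normal form for $\Pi^1_1$ relations (Rogers, 1967, Chapter 16), there are linear orders $<_e^X$ on $\omega$, defined by one arithmetical formula in $e$ and $X$, such that $e\notin I$ if and only if $<_e^X$ is a well-order for some $X\subseteq\omega$. Let $\sigma_e$ describe the non-negative part $D$ of a discretely ordered ring, a set $X\subseteq D$, and a linear order

$$O=(D,<)+(D,<_e^X)+1$$

in which every element but the last has an immediate successor. Add the conjunct $\exists x\,Start(x)\wedge\forall x\exists y\,Next(x,y)$, with two new symbols.

If $O$ is complete, it is well-ordered. Then $D$ is the standard model of arithmetic and $<_e^X$ is a well-order, so $e\notin I$. Conversely, if $e\notin I$, the standard model and a suitable $X$ give a countable model in which $O$ is complete. Enumerate its domain, and let $Start$ and $Next$ be the first element and the successor relation of the enumeration. Then no proper substructure satisfies $\sigma_e$. □

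The second step expresses incompleteness by constraints on pairs of points. The *cells* of a linear order $O$ are its elements $v$ and its ordered pairs $(v,w)$. Each cell $c$ has a set $S_c$ of *directions*:

$$S_v=O\setminus\{v\},\qquad S_{vw}=\{(a,b)\in S_v\times S_w\mid\text{if }v<a\text{ and }b<w,\text{ then }a<b\}.$$

Intuitively, each point chooses another point that lies closer to a gap. The last part of the next proof is the familiar argument for max-closed constraints (Jeavons & Cooper, 1995).

**Proposition 15** *For a non-empty linear order $O$, the following are equivalent:*

1. *$O$ is not complete.*
2. *There is a function $f:O\to O$ with $(f(v),f(w))\in S_{vw}$ for all $v,w$.*
3. *There are finite non-empty sets $F_v\subseteq S_v$ such that, for all $v,w$ and $a\in F_v$, some $b\in F_w$ satisfies $(a,b)\in S_{vw}$.*

**Proof:** Assume item 1. Let $Y$ be the set of upper bounds of a set that has no supremum, and put $X=O\setminus Y$. Then $X$ lies below $Y$, $X$ has no greatest element, and $Y$ has no least element. (One of them may be empty.) Let $f$ move each point of $X$ up within $X$, and each point of $Y$ down within $Y$. This gives item 2. Item 3 follows from item 2 by taking $F_v=\{f(v)\}$.

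Assume item 3. Put $f(v)=\max F_v$, and partition $O$ into $X=\{v\mid v<f(v)\}$ and $Y=\{w\mid f(w)<w\}$. For $v\in X$ and $w\in Y$, choose $b\in F_w$ with $(f(v),b)\in S_{vw}$. As $b\le f(w)<w$, we obtain

$$v<f(v)<b\le f(w)<w.$$

Hence $X$ lies below $Y$, and $f$ maps each of these sets into itself. So $X$ has no greatest element and $Y$ no least element, and $X$ has no supremum. □

In the last step, a function $f$ as in item 2 is turned into a translation of the whole model. Letting a group act on sets without a named origin is a standard way of producing symmetries (compare Cai, Fürer, & Immerman, 1992). We use ordered groups, so that a translation can decrease a model.

**Theorem 16 (Minimal or unattainable)** *Under Assumption 1, in both predicate and domain circumscription, for every $I\in\Gamma$ there is a computable sequence of $\mathcal L$-formulae $\psi_e$ such that $\top\models_\preceq\neg\psi_e$ and:*

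1. *If $e\in I$, then every model of $\psi_e$ is isomorphic to a strictly preferred model.*
2. *If $e\notin I$, then $\psi_e$ has a minimal model.*

**Proof:** Take $\sigma_e$ from Proposition 14. We define a formula $\chi_e$ in a larger auxiliary language. In the predicate case this language has one minimized symbol, a unary $Q$. In the domain case it has none. The formula states:

(a) A unary predicate $Base$ defines a model of $\sigma_e$. The remaining elements are partitioned into sets $T_c$, one for each cell $c$ of $O$. Each $T_c$ is partially ordered by $\sqsubseteq$.

(b) For each cell $c$ and each $s\in S_c$ there is an order embedding $t\mapsto t+s$ of $T_c$ into itself, with $t\sqsubset t+s$ for all $t$. The maps belonging to one cell commute. In the predicate case they are onto.

(c) For all $v,w$ there are maps $\pi_1:T_{vw}\to T_v$ and $\pi_2:T_{vw}\to T_w$ such that, for $(a,b)\in S_{vw}$,

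$$\pi_1(t+(a,b))=\pi_1(t)+a,\qquad\pi_2(t+(a,b))=\pi_2(t)+b.$$

(d) Each $T_c$ has an element $p_c$ such that $\{t\in T_c\mid p_c\sqsubseteq t\}$ equals $Q\cap T_c$ in the predicate case, and equals $T_c$ in the domain case. These elements satisfy $\pi_1(p_{vw})=p_v$ and $\pi_2(p_{vw})=p_w$. In the predicate case, $Q$ is disjoint from $Base$.

A cell or a direction consists of at most two elements of $O$. So the sets, orders and maps in (a)–(c) can be given by finitely many fixed relation symbols. We require that these, and the symbols of $\sigma_e$, hold only where specified. The points $p_c$ are determined uniquely by (d), but no symbol names them.

Suppose $e\in I$ and $A\models\chi_e$. Then $O$ is not complete, so there is a function $f$ as in Proposition 15. Put $s_v=f(v)$ and $s_{vw}=(f(v),f(w))$. Let $h$ be the identity on $Base$, and let $h(t)=t+s_c$ on $T_c$. By (b) and (c), $h$ is injective, preserves and reflects the orders, and commutes with the maps $t\mapsto t+s$, $\pi_1$ and $\pi_2$. So it embeds the fixed part of $A$ into itself.

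- In the domain case, the image of $h$ omits every $p_c$. It is therefore a proper substructure isomorphic to $A$.
- In the predicate case, $h$ is an automorphism of the fixed part, and $h(Q)$ is a subset of $Q$ that omits every $p_c$. Replacing $Q$ by $h(Q)$ gives a strictly preferred structure isomorphic to $A$.

Now suppose $e\notin I$. Build $A\models\chi_e$ as follows. Let $Base$ be a minimal model of $\sigma_e$ in which $O$ is complete. Let the $T_c$ be disjoint copies of the sets of finitely supported functions from $S_c$ to $\mathbb Z$ (predicate case) or to $\omega$ (domain case), ordered pointwise. Let $t+s$ be obtained from $t$ by adding $1$ at the argument $s$, and put

$$\pi_1(t)(a)=\sum_b t(a,b),\qquad \pi_2(t)(b)=\sum_a t(a,b).$$

Let $p_c=0$. In the predicate case, $Q$ thus consists of the non-negative functions.

To see that $A$ is minimal, let $A'\preceq A$ satisfy $\chi_e$. It has the same base, by definition in the predicate case and by minimality of the base in the domain case. So it has the same cells and directions, and its maps are restrictions of those of $A$. Its distinguished points $p'_c$ are non-negative functions with $\pi_1(p'_{vw})=p'_v$ and $\pi_2(p'_{vw})=p'_w$. The maps $\pi_1,\pi_2$ preserve the sum of the values of a function, so all the $p'_c$ have the same sum.

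Suppose this sum is positive. Then the support $F_v$ of $p'_v$ is finite and non-empty. For any $w$ and any $a\in F_v$, some pair $(a,b)\in S_{vw}$ lies in the support of $p'_{vw}$, and non-negativity gives $b\in F_w$. By Proposition 15, this contradicts the completeness of $O$.

So $p'_c=0$ for every $c$. In the predicate case, it follows that $Q$ is unchanged. In the domain case, $A'$ contains the zero of each $T_c$ and is closed under the maps $t\mapsto t+s$, so it contains all of $T_c$. In both cases $A'=A$.

Finally, put $\psi_e=\chi_e^*$. Items 1 and 2 follow by Proposition 6. A minimal model of $\top$ has empty $P$ in the predicate case, and a single element in the domain case. No model of $\psi_e$ is of this kind, so $\top\models_\preceq\neg\psi_e$. □

**Corollary 17** *Under Assumption 1, in both predicate and domain circumscription:*

1. *The set $Con(\top)$, the relation $\beta\in Con(\alpha)$ and the relation $Ent$ are all $\Gamma$-complete.*
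2. *The set of conservative formulae and the set of formulae that respect monotonicity are both $\Gamma$-hard.*

**Proof:** The upper bounds are in Proposition 4. Let $I\in\Gamma$, and take $\psi_e$ from Theorem 16.

If $e\in I$, then $\psi_e$ has no attainable model, by Proposition 13. So $\neg\psi_e$ is a conclusion of every premise, which makes it conservative and a member of $Con(\top)$. Also, $\alpha\wedge\psi_e$ never has a minimal model, so $\psi_e$ respects monotonicity and $\psi_e\models_\preceq\bot$.

If $e\notin I$, then $\top\models_\preceq\neg\psi_e$, while $\top\wedge\psi_e\not\models_\preceq\neg\psi_e$. This refutes all four statements. □

Engelfriet (1998) characterizes persistent formulae, those whose truth is preserved along the preference order, as the formulae equivalent to a member of some decidable class. Any characterization of that shape makes the class recursively enumerable. A complexity bound can therefore exclude it; van Benthem, ten Cate, and Yang (2026) discuss this obstacle for finite structures.

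**Corollary 18 (No syntactic characterization)** *Under Assumption 1, neither the conservative formulae nor the formulae that respect monotonicity are the closure under logical equivalence of an arithmetical set of formulae. In the predicate case there is a formula that, provably in ZFC, respects monotonicity if and only if the continuum hypothesis holds.*

**Proof:** Such a closure is arithmetical, and a $\Gamma$-hard set is not. For the second claim, carry out the constructions of Proposition 14 and Theorem 16 with a second-order sentence $\theta$ that is satisfiable if and only if the continuum hypothesis fails. □

## 5. Practical Implications

Engelfriet (1998) proposed that a theorem prover should use sufficient syntactic conditions for keeping conclusions, and accept that some cases are missed. For circumscription over arbitrary structures, Corollary 18 shows that this loss cannot be avoided. No decidable class of formulae captures all cases, even if the prover may first rewrite its input into any equivalent form.

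Our results also separate the two ways of saving work. By Corollary 17, the question whether a given conclusion survives all additions can be translated into one entailment query. By Theorem 11, no terminating procedure that makes entailment queries decides whether a given addition spares all conclusions.

Both lower bounds for a given premise rely on the language being fixed, with premises and conclusions free to use all of it. A designer can avoid them by holding one symbol back. Call $R\in\mathcal L$ *spare* for some formulae if it occurs in none of them and

- in the predicate case, it differs from $P$ and has the arity of $P$;
- in the domain case, it is binary.

The following observation is elementary, but it marks the scope of our theorems.

**Proposition 19 (A spare symbol)** *If $\mathcal L$ has a symbol that is spare for $\alpha$, $\varphi$ and $\beta$, then both equivalences in (1) hold for these formulae.*

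**Proof:** The directions from right to left always hold. Let $R$ be the spare symbol. Reinterpreting $R$ affects neither truth nor minimality for formulae that do not contain it.

For the first equivalence, let $\gamma$ say that $R$ describes a strictly preferred model of $\alpha$. In the predicate case, this means that $R\subsetneq P$ and that $\alpha$ holds with $R$ in place of $P$. In the domain case, it means that $\{x\mid R(x,x)\}$ is a non-empty proper subset of the domain in which $\alpha$ holds. Then $\alpha\models_\preceq\neg\gamma$. In any member of $Min(\alpha\wedge\varphi)\setminus Min(\alpha)$ we can reinterpret $R$ so as to make $\gamma$ true. So if there is such a member, $\varphi\notin Mon(\alpha)$.

For the second equivalence, suppose $\alpha\not\models\beta$, and take a countable model of $\alpha\wedge\neg\beta$. By Proposition 13, it suffices to make it attainable. In the predicate case, interpret $R$ as $P$, which gives a minimal model of $\forall\bar x(P\bar x\leftrightarrow R\bar x)$. In the domain case, a finite model is minimal for the formula that states its size. If the domain is infinite, enumerate it as $a_0,a_1,\dots$, and let $R$ consist of $(a_0,a_0)$ and all pairs $(a_i,a_{i+1})$. This gives a minimal model of $\exists xR(x,x)\wedge\forall x\exists y(x\ne y\wedge R(x,y))$. □

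With a spare symbol, then, $Con$ becomes classical consequence, and $Mon$ drops into $\Gamma$, where one entailment query decides it.

## 6. Conclusions and Further Research

We have determined the cost of keeping the conclusions of a given premise in predicate and domain circumscription, for every finite relational language that is not monadic. Recognizing the conclusions that are never lost is exactly as hard as entailment. Recognizing the additions that lose nothing is one Turing jump harder.

For the two notions that quantify over all premises, we have not found the exact degree. They are $\Gamma$-hard by Corollary 17, and co-r.e. in $Ent$ by their definitions. The proof of Theorem 11 does not carry over directly, because an arbitrary premise can use minimality to examine the hidden part of a model.

It would also be interesting to know whether the gap between $Mon$ and entailment appears at the border of decidability. Natural candidates are the two-variable and guarded fragments, for which circumscription of unary predicates is decidable (Lutz & Manière, 2024).
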